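\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title{\LARGE \bf
Timely Persuasion on a Wiener Source: Evenly Matched Opponents Are Asymptotically Optimal for the Receiver
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can senders who care only about biasing a remote estimate be made to sample as well as a cooperative sensor? We study two senders that report a Wiener process truthfully over a unit horizon, using arbitrary causal policies with at most $m$ and $n$ reports. The receiver holds the latest report. One sender maximizes the average held value and the other minimizes it. We show that this zero-sum game has a unique saddle-point outcome. Our main result is that, as both budgets grow in any proportion, its mean-square error is asymptotic to $\frac16\bigl(\frac1m+\frac1n-\frac3{m+n}\bigr)$. For equal budgets this is asymptotically the least error achievable with $m+n$ reports by any sampling policy and any estimator, including estimators that draw inferences from silence. If one sender holds the entire budget, the error instead converges to that of a receiver with no reports at all. Unequal budgets asymptotically attain the optimal tradeoff between bias and error for a receiver that holds the latest report. For sources with a drift satisfying a moment condition, such as the Ornstein--Uhlenbeck process, the same error formula holds at an explicit approximate saddle point.
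\end{abstract}

\section{Introduction}
\label{sec:introduction}

A sensor that watches a signal continuously can choose its reporting times far better than a clock can. For a Wiener process, reporting whenever the estimation error reaches a threshold cuts the mean-square error (MSE) of periodic sampling by a factor of three~\cite{Astrom,Sun}. This gain requires handing the timing to the sensor, and a sensor with an interest in the estimate can exploit that freedom while remaining truthful. Gundogan and Bastopcu showed, for a binary Markov source with Poisson reporting, that one such sender leaves the receiver no better off than its prior does~\cite{GBsingle}. They then showed that an opposing sender can help, and found in a numerical example that a suitable division of the budget reproduces the receiver's best Poisson rates~\cite{GBtwo}. Their example suggests two broader questions. What do opposing senders do when they may use any causal reporting policy? And how close does the result come to the best that a fully cooperative sampler and estimator could achieve?

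We study these questions for the Wiener source. Two senders observe the source over a finite horizon, and each may report its current value a limited number of times. Sender~1 gains from a high estimate and sender~2 from a low one, with linear payoffs that sum to zero. Neither attaches any value to accuracy. As in~\cite{GBtwo}, the receiver either runs a zero-order-hold (ZOH) estimator or ignores the reports. Unlike in~\cite{GBtwo}, a sender may react to the entire history. In particular, it may wait for its opponent to run out of reports or try to provoke it into spending them.

The cooperative version of this problem is well understood. \AA str\"om and Bernhardsson~\cite{Astrom} compared threshold and periodic sampling, and Sun \emph{et al.}~\cite{Sun} found the optimal sampler under random delay. Rabi \emph{et al.}~\cite{Rabi} treated the finite horizon and hard report budget that we adopt, and obtained thresholds that shrink as the square root of the remaining time. That a symmetric threshold and an estimator ignoring silence are jointly optimal has been established in several settings~\cite{Hajek,Lipsa,Guo}. In mathematical finance, Fukasawa~\cite{Fukasawa} bounded discretization errors through inequalities between skewness and kurtosis, and Cai \emph{et al.}~\cite{Cai} used asymmetric thresholds to bias a hedging error deliberately. In all of these works, the sampling times serve a single objective. Our lower bounds adapt their arguments and serve only as benchmarks.

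Strategic disclosure with commitment is the subject of Bayesian persuasion~\cite{KG} and its dynamic versions~\cite{Ely}. Competition can increase the information revealed~\cite{GK,Velicheti}, and zero-sum competition can force full revelation~\cite{Ravindran}. Those senders choose the content of their signals. With finitely many reports of a moving state, full revelation is impossible, and the issue is whether scarce reports are spent at the right moments. Other recent work on strategic timing considers a single sender in a gossip network~\cite{Tekez}, disclosure of evidence about a binary Markov state~\cite{Kolb}, and players who sample each other's random walks~\cite{Dokme}. To our knowledge, the example in~\cite{GBtwo} is the only earlier comparison of competitive timing with receiver-optimal sampling.

For the first question, we show that the game has a unique saddle-point outcome. Each sender reports when the error has moved against it by a threshold that depends on the remaining time and on both remaining budgets (Theorem~\ref{thm:equilibrium}). This step applies the classical verification method for stopping games~\cite{Dynkin,BF}. The difficult step is to identify the thresholds for large budgets (Theorem~\ref{thm:thresholds}). They depend on differences between the values of neighboring games, and these differences are much smaller than the error in our approximation of the values. We control them through an exact convexity property of the underlying stopping game.

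For the second question, we prove that with budgets $m$ and $n$ on a unit horizon, the equilibrium MSE is
\[
\frac{1+o(1)}{6}\Bigl(\frac1m+\frac1n-\frac{3}{m+n}\Bigr)
\quad\text{as }\min\{m,n\}\to\infty
\]
(Theorem~\ref{thm:benefit}). With $N=m+n$ reports, the cooperative optimum is asymptotic to $1/(6N)$. An equal division of the budget therefore asymptotically removes the entire cost of strategic behavior, without payments or monitoring. The same $N$ reports in the hands of one sender become worthless to the receiver as $N$ grows. Finally, for sources with drift and a receiver committed to ZOH, we obtain the same formula at an approximate saddle point, for which we do not claim uniqueness (Theorem~\ref{thm:drift}).

\section{System Model and Problem Formulation}
\label{sec:model}

The source is a standard Wiener process $x(t)=W(t)$, $t\in[0,1]$, with $x(0)=0$. Only Lemma~\ref{lem:fixed} and Theorem~\ref{thm:drift} allow a more general source. Both senders see the source and all past reports. A report delivers the current value of the source instantly. Sender~1 may send at most $m$ reports and sender~2 at most $n$, and we write $N:=m+n$.

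A policy $\beta_j$ of sender~$j$ measurably assigns to each record of past report times and authors a stopping time, no earlier than the last report, at which sender~$j$ plans to report next. It may use private randomization independent of the source. The earlier of the two plans produces the next report, after which both senders plan again. A planned time of~$1$ or later means silence, and a sender without budget is silent. In a tie, only sender~1 reports and is charged. The report times $0=t_0\le t_1\le t_2\le\cdots$ are thus stopping times, where we set $t_k=1$ if there is no $k$th report.

The receiver chooses between the ZOH estimator $\sigma_s$,
\begin{equation}
\hat x(t)=x(t_k),\qquad t_k\le t<t_{k+1},
\label{eq:zoh}
\end{equation}
and the default estimator $\sigma_d$, under which $\hat x(t)=0$. We denote the error by $e(t):=\hat x(t)-x(t)$.

\subsection{Average Utilities and the Participation Constraint}

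Sender~1 receives $J$, sender~2 receives $-J$, and the receiver minimizes $D$, where
\begin{equation}
J:=\E\!\int_0^1\! e(t)\,dt,\qquad
D:=\E\!\int_0^1\! e(t)^2\,dt.
\label{eq:payoffs}
\end{equation}
Since $\E x(t)=0$, the bias $J$ is also the expected average estimate. The normalization loses nothing: for a horizon $T$ and a source with variance $\nu$ per unit time, the time averages $J$ and $D$ are multiplied by $\sqrt{\nu T}$ and $\nu T$.

The default estimator gives $D=1/2$, so the participation constraint of~\cite{GBtwo} reads $D\le1/2$ under $\sigma_s$. By It\^o's formula, ZOH estimation gives, for $t<1$,
\[
\E e(t)^2=t-\E\!\!\sum_{k\ge1:\,t_k\le t}\!\!\bigl(x(t_k)-x(t_{k-1})\bigr)^2\le t .
\]
The constraint therefore holds for every pair of policies. Breaking ties in favor of $\sigma_s$, we take the receiver to use~\eqref{eq:zoh} from now on.

\subsection{Game Formulation}

\begin{definition}
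\label{def:equilibrium}
A pair $(\beta_1^*,\beta_2^*)$ is an equilibrium if it is a saddle point, that is, for all policies $\beta_1,\beta_2$,
\[
J(\beta_1,\beta_2^*)\le J(\beta_1^*,\beta_2^*)\le J(\beta_1^*,\beta_2).
\]
Its outcome is the induced sequence of report times and authors.
\end{definition}

At a saddle point, each policy is both an optimal commitment and a best response. The equilibria are thus the pairs that solve the Stackelberg game under both orders of commitment, and they are also the Nash equilibria under simultaneous commitment. Our uniqueness statement concerns these pairs. It does not cover pairs that solve the Stackelberg game under one order only.

\section{Equilibrium Characterization}
\label{sec:equilibrium}

We first solve the contest for a single report with given continuation values. Chaining these contests yields the equilibrium, and we then determine its thresholds for large budgets.

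\subsection{The Contest for the Next Report}

Let $-\infty\le L<U\le\infty$, not both infinite. In the stopping game $\Gamma(L,U)$, the error evolves as a Wiener process from $e(0)=0$ until the first time $\tau$ at which a sender stops, with $\tau=1$ if neither does. Sender~1 maximizes the expectation of
\[
\int_0^\tau e(t)\,dt+(1-\tau)^{3/2}\times
\begin{cases}L,&\text{if sender 1 stops},\\ U,&\text{if sender 2 stops},\end{cases}
\]
and sender~2 minimizes it. The last term is zero if neither stops. Sender~1 may not stop if $L=-\infty$, and sender~2 may not stop if $U=\infty$. The exponent $3/2$ comes from Brownian scaling.

Put $Y_t:=e(t)/\sqrt{1-t}$ and $\cL_kg:=g''+yg'-kg$. Between reports, $(1-t)^{k/2}g(Y_t)$ has drift
\begin{equation}
\tfrac12(1-t)^{k/2-1}(\cL_kg)(Y_t).
\label{eq:drift}
\end{equation}
Let $I_k(y):=\E[((y+\xi)^+)^k]$, where $\xi$ is standard normal with distribution function $\Phi$. Then $I_1'=\Phi$, and for $k\ge2$ we have $I_k'=kI_{k-1}$ and the kernel of $\cL_k$ is spanned by $I_k(y)$ and $I_k(-y)$.

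Consider a bounded interval $(-a,b)$, which need not contain~$0$. For $k\ge2$, let $u_k$ solve $\cL_ku_k=0$ with $u_k(-a)=u_k(b)=1$. By~\eqref{eq:drift},
\begin{equation}
u_k(y)=\E_y\bigl[(1-\tau)^{k/2}\bigr],
\label{eq:uk}
\end{equation}
where $\tau\le1$ is the exit time of $Y$ from the interval and $Y_0=y$. Since $I_k$ is increasing and the two boundary values agree, $u_k$ is a positive combination of $I_k(y)$ and $I_k(-y)$. Hence $u_k$ is strictly convex and $u_k'(-a)<0<u_k'(b)$. For a half-line $(-a,\infty)$ we set $u_2(y):=I_2(-y)/I_2(a)$, and for $(-\infty,b)$ we set $u_2(y):=I_2(y)/I_2(b)$.

In each case, define
\begin{equation}
p:=1-u_2,\qquad w:=\tfrac13(p'+yp+2y).
\label{eq:w}
\end{equation}
From $\cL_2p=-2$ we obtain
\begin{equation}
w'=p\in(0,1),\qquad \cL_3w+2y=0\quad\text{on }(-a,b),
\label{eq:wode}
\end{equation}
and $w'=0$ at finite endpoints. We say that the interval \emph{fits} $(L,U)$ if $w(-a)=L$ and $w(b)=U$, where $w(\pm\infty)=\pm\infty$. We then extend $w$ by $L$ on the left and by $U$ on the right.

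\begin{lemma}
\label{lem:stage}
Every pair $(L,U)$ is fitted by some interval $(-a,b)$. The process
\begin{equation}
M_t:=\int_0^te(r)\,dr+(1-t)^{3/2}w(Y_t)
\label{eq:M}
\end{equation}
has zero drift when $-a<Y_t<b$, strictly negative drift when $Y_t<-a$, and strictly positive drift when $Y_t>b$. The game $\Gamma(L,U)$ has value $F(L,U):=w(0)$. It is optimal for sender~1 to stop as soon as $Y_t\le-a$ and for sender~2 to stop as soon as $Y_t\ge b$.
\end{lemma}

\begin{proof}
For $(-a,\infty)$, we have $w(-a)=\frac23(I_1(a)/I_2(a)-a)$. This is continuous in $a$ and tends to $\mp\infty$ as $a\to\pm\infty$, so every $(L,\infty)$ is fitted. The case $(-\infty,U)$ is symmetric.

Now fix $S\in(0,\infty)$. On $(-\ell,\ell)$ we have $p=(\ell^2-y^2)/(1+\ell^2)$ and $w$ is odd. This interval fits $(-S/2,S/2)$ for the unique $\ell>0$ with
\begin{equation}
S=\frac{4\ell^3}{3(1+\ell^2)}.
\label{eq:symmetric}
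\end{equation}
Starting from $a=b=\ell$ at $z=0$, move the endpoints according to
\begin{equation}
\dot b=\frac{u_3'(b)}{u_2'(b)},\qquad
-\dot a=\frac{u_3'(-a)}{u_2'(-a)},
\label{eq:flow}
\end{equation}
where a dot denotes $\partial/\partial z$. The right-hand sides are smooth on $\{a+b>0\}$. By~\eqref{eq:uk}, $1-u_2\le1-u_3\le\frac32(1-u_2)$, so both lie in $[1,3/2]$.

Differentiating~\eqref{eq:wode} gives $\cL_3\dot w=0$. Differentiating $w'(-a)=w'(b)=0$ and using $w''=-u_2'$ shows that $\dot w'=u_3'$ at both endpoints. The difference $g:=\dot w-u_3$ satisfies $(e^{y^2/2}g')'=3e^{y^2/2}g$, so integration by parts gives $\int_{-a}^be^{y^2/2}(g'^2+3g^2)\,dy=0$. Therefore
\begin{equation}
\dot w=u_3 .
\label{eq:wdot}
\end{equation}
It follows that $w(-a)$ and $w(b)$ both increase at unit speed. In particular $a+b\ge\int_{-a}^b p\,dy=S$, so the solution of~\eqref{eq:flow} exists for all real $z$. At parameter $z$ it fits $(z-S/2,z+S/2)$, which covers all finite pairs.

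The extended $w$ is $C^1$ and piecewise $C^2$, so $M$ has drift $\frac12\sqrt{1-t}\,(\cL_3w+2y)(Y_t)$. This vanishes on $(-a,b)$. For $y<-a$, \eqref{eq:w} gives
\[
\cL_3w+2y=2y-3L<-2a-3L=u_2'(-a)<0,
\]
and the case $y>b$ is symmetric. The martingale part of $M$ has a bounded integrand, and the last term of~\eqref{eq:M} vanishes as $t\to1$. If sender~2 uses its stated rule, $M$ is a supermartingale up to $\tau$, and the payoff is at most $M_\tau$ because $L\le w$. Sender~2 thus holds the expected payoff to $w(0)$. In the same way, sender~1 secures $w(0)$.
\end{proof}

As the value of $\Gamma(L,U)$, the function $F$ is nondecreasing in each argument. Reflecting the fitted interval gives $F(-U,-L)=-F(L,U)$. The next property is the basis of our asymptotic analysis.

\begin{lemma}
\label{lem:convex}
For every $S\in(0,\infty)$, the function
\[
f_S(z):=F(z-S/2,\,z+S/2)
\]
is odd and $C^1$, and $f_S'(z)$ is nondecreasing in $|z|$. Moreover, $f_S'(0)=u_3(0)$, computed on the interval $(-\ell,\ell)$ given by~\eqref{eq:symmetric}.
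\end{lemma}

\begin{proof}
Oddness follows by reflection. For $z\ge0$, the flow~\eqref{eq:flow} has $b\ge a$, and $a$ decreases through zero at some $z_0>0$. For $z<z_0$, \eqref{eq:wdot} gives $f_S'(z)=u_3(0)$, which tends to~$1$ as $z\to z_0$. For $z\ge z_0$, we have $f_S(z)=z-S/2$. It remains to show that $\dot u_3(0)\ge0$ when $0<a\le b$.

The function $\dot u_3$ lies in the kernel of $\cL_3$, and its boundary values follow by differentiating $u_3(-a)=u_3(b)=1$. Hence
\begin{equation}
\dot u_3(0)=q_1\frac{u_3'(-a)^2}{|u_2'(-a)|}-q_2\frac{u_3'(b)^2}{u_2'(b)},
\label{eq:udot}
\end{equation}
where $q_1:=\E_0[(1-\tau)^{3/2};Y_\tau=-a]$ and $q_2:=\E_0[(1-\tau)^{3/2};Y_\tau=b]$. We compare the two terms factor by factor.

First, $\cL_3(y^3+3y)=0$, so optional stopping gives $q_1(a^3+3a)=q_2(b^3+3b)$. Thus
\begin{equation}
aq_1\ge bq_2 .
\label{eq:c1}
\end{equation}

Second, write $u_2=AI_2(y)+BI_2(-y)$. Equality of the boundary values means $A\int_{-a}^bI_1(y)\,dy=B\int_{-a}^bI_1(-y)\,dy$. Since $I_1(y)-I_1(-y)=y$ and $b\ge a$, we get $A\le B$. Hence $u_2''=2A\Phi(y)+2B\Phi(-y)$ is nonincreasing. At both endpoints $yu_2'=2-u_2''$, so
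\begin{equation}
a\,|u_2'(-a)|\le b\,u_2'(b).
\label{eq:c2}
\end{equation}

Third, let $y_0:=(b-a)/2\ge0$ and $\chi(r):=u_3(y_0+r)-u_3(y_0-r)$ on $[0,(a+b)/2]$. This function vanishes at both ends, and convexity of $u_3$ gives
\[
\cL_3\chi=-y_0\bigl[u_3'(y_0+r)-u_3'(y_0-r)\bigr]\le0 .
\]
At a negative interior minimum we would have $\cL_3\chi>0$, so $\chi\ge0$. Its derivative at the right end is therefore nonpositive, that is,
\begin{equation}
u_3'(b)\le|u_3'(-a)|.
\label{eq:c3}
\end{equation}
Inequalities~\eqref{eq:c1} and~\eqref{eq:c2} give $q_1/|u_2'(-a)|\ge q_2/u_2'(b)$. Together with~\eqref{eq:c3}, this makes~\eqref{eq:udot} nonnegative.
\end{proof}

\subsection{Equilibrium Policies}

Set $v_{0,0}:=0$, $v_{-1,n}:=-\infty$, $v_{m,-1}:=\infty$, and, for $m,n\ge0$ with $m+n\ge1$,
\begin{equation}
v_{m,n}:=F(v_{m-1,n},\,v_{m,n-1}).
\label{eq:recursion}
\end{equation}
Let $(-a_{m,n},b_{m,n})$ fit this pair of arguments, and let $w_{m,n}$ be the associated function. We also put $w_{0,0}(y):=y$, for which~\eqref{eq:M} has zero drift everywhere.

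\begin{theorem}
\label{thm:equilibrium}
The recursion~\eqref{eq:recursion} is well defined, $v_{n,m}=-v_{m,n}$, and
\begin{equation}
v_{m-1,n}<v_{m,n}<v_{m,n-1},
\label{eq:order}
\end{equation}
so that $a_{m,n},b_{m,n}>0$. Let $\beta_1^*,\beta_2^*$ be the following policies. When the remaining budgets are $(i,j)$,
\begin{enumerate}
\item sender~1 reports as soon as $e(t)\le-a_{i,j}\sqrt{1-t}$;
\item sender~2 reports as soon as $e(t)\ge b_{i,j}\sqrt{1-t}$.
\end{enumerate}
Then $(\beta_1^*,\beta_2^*)$ is an equilibrium with $J=v_{m,n}$, and every equilibrium has the same outcome almost surely.
\end{theorem}

\begin{proof}
\emph{The recursion.} We use induction on $m+n$. For $m,n\ge1$, the hypothesis gives $v_{m-1,n}<v_{m-1,n-1}<v_{m,n-1}$, so $v_{m,n}$ is defined. Antisymmetry is inherited from $F$. It therefore suffices to prove the first inequality in~\eqref{eq:order} for $m\ge1$.

For $(m,n)=(1,0)$, we have $0=3w(-a)=p'(-a)-2a$, so $a>0$ and $w(0)>0$. In the other cases, write $v_{m,n}=F(L,U)$ and $v_{m-1,n}=F(L',U')$. By the hypothesis, $L'<L$, and either $U'<U$ or $U'=U=\infty$. Let sender~1 use its optimal rule for $\Gamma(L',U')$ and sender~2 its optimal rule for $\Gamma(L,U)$. At least one of these rules has a finite threshold, so play stops before time~$1$ with positive probability. The payoff of this pair is thus strictly larger in $\Gamma(L,U)$ than in $\Gamma(L',U')$. The former payoff is at most $F(L,U)$ and the latter is at least $F(L',U')$, which proves~\eqref{eq:order}.

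\emph{Equilibrium.} Define $M_t$ by~\eqref{eq:M} with $w=w_{i,j}$, where $(i,j)$ are the current budgets. Then $M$ starts at $v_{m,n}$ and ends at $\int_0^1e\,dt$. A report by sender~1 at $Y=y$ changes $M$ by
\[
(1-t)^{3/2}\bigl(v_{i-1,j}-w_{i,j}(y)\bigr)\le0,
\]
with equality only if $y\le-a_{i,j}$. Under $\beta_2^*$, reports by sender~2 leave $M$ unchanged and $Y$ never exceeds $b_{i,j}$. By Lemma~\ref{lem:stage}, $M$ is then a supermartingale, and $J(\beta_1,\beta_2^*)\le v_{m,n}$ for all $\beta_1$. Likewise, $J(\beta_1^*,\beta_2)\ge v_{m,n}$ for all $\beta_2$.

\emph{Uniqueness.} Let $(\beta_1,\beta_2)$ be any equilibrium. Its payoff is $v_{m,n}$, so $J(\beta_1,\beta_2^*)\ge v_{m,n}$, and the supermartingale above is a martingale. Against $\beta_2^*$, sender~1 therefore never reports while $Y>-a_{i,j}$, and $Y$ spends no time below $-a_{i,j}$. A Wiener process crosses a smooth curve immediately after reaching it, so sender~1 reports exactly when $Y$ reaches $-a_{i,j}$. Hence $(\beta_1,\beta_2^*)$ has the same outcome as $(\beta_1^*,\beta_2^*)$, and so does $(\beta_1^*,\beta_2)$ by the symmetric argument. Along this outcome, the sender whose threshold is reached first plans to report at that time under its policy $\beta_j$, and the other sender's plan does not preempt it. Induction over the reports shows that $(\beta_1,\beta_2)$ has the same outcome.
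\end{proof}

\subsection{Thresholds for Large Budgets}

For $m,n\ge1$, define
\begin{equation}
h:=\sqrt{\frac1m+\frac1n},\qquad
\bar a:=\frac{nh}{N},\qquad \bar b:=\frac{mh}{N}.
\label{eq:h}
\end{equation}
These quantities satisfy
\begin{equation}
\bar a+\bar b=h,\qquad m\bar ah=n\bar bh=N\bar a\bar b=1 .
\label{eq:identities}
\end{equation}
Thus $\bar a$ and $\bar b$ are the constant thresholds at which the senders would report at long-run rates $m$ and $n$. The corresponding bias and MSE are
\begin{align}
\bar v(m,n)&:=\frac{\bar b-\bar a}{3}=\frac{m-n}{3\sqrt{mnN}},
\label{eq:vbar}\\
\bar d(m,n)&:=\frac{\bar a^2-\bar a\bar b+\bar b^2}{6}
=\frac16\Bigl(\frac1m+\frac1n-\frac3N\Bigr).
\label{eq:dbar}
\end{align}
Note that $h^2$ is of order $1/\min\{m,n\}$ and that $h^2/24\le\bar d\le h^2/6$.

Let $\kappa:=(1+\sqrt h)^{1/2}$. Under the \emph{constant-threshold policies} $\beta_1^\circ$ and $\beta_2^\circ$, sender~1 reports when $e\le-\kappa\bar a$ and sender~2 reports when $e\ge\kappa\bar b$, as long as their budgets last. The slack $\kappa$ protects each sender from being provoked into exhausting its budget. We state the resulting guarantee for a more general source,
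\begin{equation}
\begin{gathered}
dx=\mu(t)\,dt+dW,\qquad x(0)=0,\\
\E\Bigl[\Bigl(\int_0^1|\mu(t)|\,dt\Bigr)^k\Bigr]<\infty\quad\text{for all }k\ge1,
\end{gathered}
\label{eq:general}
\end{equation}
where $\mu$ is progressively measurable and unaffected by the reports.

\begin{lemma}
\label{lem:fixed}
For the source~\eqref{eq:general} and ZOH estimation, there is a constant $C$ such that, for all $m,n\ge1$ and all $\beta_1,\beta_2$,
\begin{gather*}
J(\beta_1,\beta_2^\circ)\le\bar v+Ch^{3/2},\quad
J(\beta_1^\circ,\beta_2)\ge\bar v-Ch^{3/2},\\
|D(\beta_1^\circ,\beta_2^\circ)-\bar d\,|\le Ch^{5/2}.
\end{gather*}
In particular, taking $\mu=0$,
\begin{equation}
|v_{m,n}-\bar v(m,n)|\le Ch^{3/2}.
\label{eq:value}
\end{equation}
\end{lemma}

\begin{proof}
Write $a=\kappa\bar a$ and $b=\kappa\bar b$, and let $e_k$ be the error just before the $k$th report. If $g$ has a locally Lipschitz derivative and we stop at a time $\rho$, either just after a report or at time~$1$, then
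\begin{equation}
\begin{split}
g(e(\rho))-g(0)={}&\frac12\int_0^\rho g''(e)\,dt-\int_0^\rho g'(e)\,dx\\
&+\sum_k\bigl(g(0)-g(e_k)\bigr),
\end{split}
\label{eq:ito}
\end{equation}
where the sum runs over the reports made so far. If $|g'(e)|\le K$ up to $\rho$, then~\eqref{eq:general} and the Burkholder--Davis--Gundy inequality bound the $L^k$ norm of $\int_0^\rho g'(e)\,dx$ by $C_kK$.

Fix $\beta_1$ and let sender~2 use $\beta_2^\circ$. Let $\rho$ be the time of its $n$th report, or $1$ if there is none. Up to $\rho$ we have $e\le b$. Take $g(y)=((y+a)^+)^2$. Then $g''\le2$, a report by sender~1 adds at most $a^2$ to the sum, and a report by sender~2 adds $-(b^2+2ab)$. On $\{\rho<1\}$ the left side of~\eqref{eq:ito} is zero, so by~\eqref{eq:identities},
\[
\Bigl|\int_0^\rho g'(e)\,dx\Bigr|\ge n(b^2+2ab)-ma^2-1=\sqrt h .
\]
Since $|g'(e)|\le2\kappa h$, Markov's inequality with $k=12$ gives $\Pr(\rho<1)=O(h^6)$, uniformly in $\beta_1$. Also $\sup|e|\le2\sup|x|$ has finite moments. By the Cauchy--Schwarz inequality, the period $[\rho,1]$ contributes $O(h^3)$ to both $J$ and $D$.

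Next take $g(y)=\frac13(b-y)((y+a)^+)^2$. For $y\le b$, we have $g\ge0$, $g'=O(h^2)$, and $y+\frac12g''(y)\le(b-2a)/3$. Thus~\eqref{eq:ito} gives
\[
\E\!\int_0^\rho\! e\,dt\le\frac{b-2a}{3}\,\E\rho+(N+1)\frac{a^2b}{3}+O(h^2).
\]
As $Na^2b=\kappa^3\bar a$ and $\kappa=1+O(\sqrt h)$, the right side is $\bar v+O(h^{3/2})$. The guarantee for $\beta_1^\circ$ follows by reflection, since the argument does not depend on the tie rule.

Finally, let both senders use constant thresholds, and let $\rho$ be the first time either budget is exhausted, or $1$ if neither is. Again $\Pr(\rho<1)=O(h^6)$. The function $g(y)=\frac16y(y+a)(y-b)(y+b-a)$ vanishes at $-a$, $0$, and $b$, so the sum in~\eqref{eq:ito} is zero. Moreover, $\frac12g''(y)=y^2-\kappa^2\bar d$, while $g=O(h^4)$ and $g'=O(h^3)$ on $[-a,b]$. Hence $D=\kappa^2\bar d+O(h^3)=\bar d+O(h^{5/2})$.
\end{proof}

Lemma~\ref{lem:fixed} locates the value of the game but not the equilibrium MSE, which does not enter the senders' payoffs. For that we need the equilibrium thresholds. The next lemma relates a short interval to the quantities it generates.

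\begin{lemma}
\label{lem:short}
Let $a,b>0$ and $H:=a+b$, and let $\tau$ be the exit time of $Y$ from $(-a,b)$, with $Y_0=0$. Define $P_1:=\E[(1-\tau)^2;Y_\tau=-a]$, $P_2:=\E[(1-\tau)^2;Y_\tau=b]$, and $c:=\E\int_0^\tau e^2dt$. As $H\to0$, uniformly in $a/b$,
\begin{align}
w(b)-w(-a)&=\tfrac16H^3(1+O(H^2)),\label{eq:s1}\\
w(0)&=\tfrac13(b-a)+O(H^3),\label{eq:s2}\\
1-u_k(0)&=\tfrac k2ab\,(1+O(H^2)),\quad k=3,4,\label{eq:s3}\\
P_1&=(b/H)(1+O(H^2)),\label{eq:s4}\\
P_2&=(a/H)(1+O(H^2)),\label{eq:s5}\\
c&=ab\bigl[\tfrac16(a^2-ab+b^2)+O(H^4)\bigr].\label{eq:s6}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\cL_kg=r$ and $g_0''=r$ on $(-a,b)$, with the same boundary values. Then $\eta:=g-g_0$ vanishes at both endpoints and $\eta''=kg-yg'$. In the supremum norm,
\[
|\eta(y)|\le\tfrac12(y+a)(b-y)\|\eta''\|,\qquad \|\eta'\|\le H\|\eta''\|.
\]
Substituting these bounds into the equation for $\eta''$ gives $\|\eta''\|\le C(\|g_0\|+H\|g_0'\|)$ for small $H$.

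For $g=1-u_k$, we have $r=-k$ and $g_0=\frac k2(y+a)(b-y)$, so $\|\eta''\|=O(H^2)$. This proves~\eqref{eq:s3}. With $k=2$ it also proves~\eqref{eq:s1} and~\eqref{eq:s2}, because $w'=p$ and $w(0)=p'(0)/3$. By~\eqref{eq:drift}, each $P_j$ equals $g(0)$ for $k=4$, $r=0$, and boundary values $0$ and $1$ in the appropriate order. Here $g_0$ is affine and $\eta(0)=O(ab)$, which proves~\eqref{eq:s4} and~\eqref{eq:s5}. Lastly, $c=g(0)$ for $k=4$, $r=-2y^2$, and zero boundary values. In this case $g_0(0)=ab(a^2-ab+b^2)/6$ and $\|\eta''\|=O(H^4)$.
\end{proof}

By~\eqref{eq:s1}, the distance between the equilibrium thresholds is governed by the gap
\[
S_{m,n}:=v_{m,n-1}-v_{m-1,n}=S_{n,m}\in(0,\infty].
\]
We will see that this gap has order $h^3$, well below the error in~\eqref{eq:value}. Lemma~\ref{lem:convex} prevents it from oscillating as the budget division varies. It also supplies a sharp lower bound, which is needed near equal budgets, where the gap is smallest.

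\begin{lemma}
\label{lem:gaps}
The gaps have the following properties.
\begin{enumerate}
\item $S_{m+1,n-1}\ge S_{m,n}$ whenever $n\ge1$ and $m\ge n-1$.
\item $S_{m,n}\ge\gamma_{m+n}$ whenever $m+n\ge2$, where $\gamma_N=(\frac43+o(1))N^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part~1.} The claim holds by symmetry if $m=n-1$, and it holds for $n=1$ because $S_{m+1,0}=\infty$. Let $m\ge n\ge2$ and use induction on $m+n$. Put $L:=v_{m-1,n-1}$, $U:=v_{m,n-2}$, $S:=U-L=S_{m,n-1}$, and $z:=(L+U)/2$. By~\eqref{eq:order}, $z>L\ge v_{n-1,n-1}=0$. The hypothesis gives $S_{m-1,n}\le S\le S_{m+1,n-2}$. Since $F$ is monotone,
\begin{align*}
v_{m+1,n-2}&=F(U,U+S_{m+1,n-2})\ge f_S(z+S),\\
v_{m-1,n}&=F(L-S_{m-1,n},L)\ge f_S(z-S),
\end{align*}
while $v_{m,n-1}=f_S(z)$. Consequently,
\begin{align*}
S_{m+1,n-1}-S_{m,n}
&=v_{m+1,n-2}-2v_{m,n-1}+v_{m-1,n}\\
&\ge\int_0^S\!\bigl[f_S'(z+r)-f_S'(z-r)\bigr]dr .
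\end{align*}
The integrand is nonnegative by Lemma~\ref{lem:convex}, because $|z-r|\le z+r$.

\emph{Part~2.} Define $\gamma_2:=S_{1,1}$ and $\gamma_{N+1}:=\gamma_Nf_{\gamma_N}'(0)$. Suppose that the bound holds at total budget $N$, and let $m+n=N+1$. We may assume $m,n\ge1$, as the gap is otherwise infinite. With $z:=v_{m-1,n-1}$ and $\gamma:=\gamma_N$, monotonicity and Lemma~\ref{lem:convex} give
\begin{align*}
S_{m,n}&=F(z,z+S_{m,n-1})-F(z-S_{m-1,n},z)\\
&\ge f_\gamma(z+\gamma/2)-f_\gamma(z-\gamma/2)\ge\gamma f_\gamma'(0)=\gamma_{N+1}.
\end{align*}
Since $f_\gamma'(0)\in(0,1)$ is continuous in $\gamma>0$, the sequence $\gamma_N$ decreases to zero. By~\eqref{eq:symmetric} and~\eqref{eq:s3},
\[
f_\gamma'(0)=1-\bigl(\tfrac32+o(1)\bigr)(3\gamma/4)^{2/3}\quad\text{as }\gamma\to0 .
\]
The sequence $(3\gamma_N/4)^{-2/3}$ therefore has increments $1+o(1)$ and is asymptotic to $N$.
\end{proof}

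\begin{theorem}
\label{thm:thresholds}
As $\min\{m,n\}\to\infty$, uniformly in $m/n$,
\[
a_{m,n}=\bar a+o(h),\qquad b_{m,n}=\bar b+o(h).
\]
\end{theorem}

\begin{proof}
By symmetry, assume $m\ge n$. We first show that
\begin{equation}
S_{m,n}=\tfrac16h^3(1+o(1)).
\label{eq:gap}
\end{equation}
Fix $\varepsilon\in(0,1/4)$, and let $k:=\lfloor\varepsilon n\rfloor$ and $V(r):=v_{m+r,n-1-r}$, so that $V(r)-V(r-1)=S_{m+r,n-r}$. Differentiating~\eqref{eq:vbar} gives $(\partial_m-\partial_n)\bar v=h^3/6$. Over the range $|r|\le k$, the value of $h$ changes by a factor $1+O(\varepsilon)$. Also $h^{3/2}/k=o(h^3)$. By~\eqref{eq:value}, both
\[
\frac{V(k)-V(0)}{k}\quad\text{and}\quad\frac{V(0)-V(-k)}{k}
\]
therefore equal $\frac16h^3(1+O(\varepsilon)+o(1))$. By Part~1 of Lemma~\ref{lem:gaps}, the first quotient bounds $S_{m,n}$ from above, and the second bounds it from below if $m-n\ge2k$. If $m-n<2k$, then $h^2=(4/N)(1+O(\varepsilon))$, and Part~2 gives
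\[
S_{m,n}\ge\gamma_N=\tfrac16h^3(1+O(\varepsilon)+o(1)).
\]
Letting $\varepsilon\to0$ proves~\eqref{eq:gap}.

By~\eqref{eq:uk}, $p(y)=\E_y\tau$ increases when the interval is enlarged. An interval of length at least $\eta$ that contains $0$ also contains $(0,\eta/2)$ or $(-\eta/2,0)$. Its gap $\int p\,dy$ is thus bounded below by a positive constant depending only on $\eta$. Hence~\eqref{eq:gap} forces $H=a_{m,n}+b_{m,n}\to0$. Now~\eqref{eq:s1} gives $H=h(1+o(1))$, while~\eqref{eq:s2} and~\eqref{eq:value} give $b_{m,n}-a_{m,n}=\bar b-\bar a+O(h^{3/2})$. Adding and subtracting these two relations completes the proof.
\end{proof}

\section{Receiver Benefit from Competition}
\label{sec:benefit}

Let $d_{m,n}$ be the MSE at the equilibrium outcome of Theorem~\ref{thm:equilibrium}. We compare it with two benchmarks. The first is $d_{N,0}=d_{0,N}$, the MSE when one sender holds the whole budget. The second is $D^{\mathrm{opt}}(N)$, the infimum of the MSE over all causal policies with at most $N$ reports and all estimators. Here an estimator is any measurable function of the current time and of the times, values, and authors of the reports received so far, so it may exploit silence.

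Part~2 of the next lemma is a form of Pearson's inequality between skewness and kurtosis, used in the manner of~\cite{Fukasawa}. Part~3 follows the rearrangement method of~\cite{Hajek,Lipsa}. We include proofs to have the bounds for our horizon and budget.

\begin{lemma}
\label{lem:benchmarks}
For the Wiener source, the following hold.
\begin{enumerate}
\item $d_{N,0}\to1/2$ as $N\to\infty$.
\item Under ZOH estimation, every policy with at most $N$ reports satisfies
\begin{equation}
D\ge\frac{1}{6(N+1)}+\frac32J^2 .
\label{eq:frontier}
\end{equation}
\item $D^{\mathrm{opt}}(N)\ge1/(6(N+1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part~1.} Let $x^*(t):=\max_{r\le t}x(r)$. Every policy has $\hat x\le x^*$. Reporting at the first passage of each level $k/\sqrt N$, $1\le k\le N$, gives $\hat x\ge\min\{x^*,\sqrt N\}-1/\sqrt N$. Under the optimal policy of a lone sender~1, therefore, $\E\int_0^1|x^*-\hat x|\,dt\to0$. Since $|\hat x|\le\sup|x|$, the convergence also holds in mean square. By L\'evy's theorem, $x^*(t)-x(t)$ has the law of $|x(t)|$, so $d_{N,0}\to\int_0^1t\,dt=1/2$.

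\emph{Part~2.} Let $\Delta_k:=x(t_k)-x(t_{k-1})$ for $1\le k\le N+1$, where $t_{N+1}=1$. By It\^o's formula, the expected sums of $\Delta_k$, $\Delta_k^2$, $\Delta_k^3$, and $\Delta_k^4$ are $0$, $1$, $-3J$, and $6D$. Hence
\[
\E\sum_{k=1}^{N+1}\Bigl(\Delta_k^2+3J\Delta_k-\tfrac1{N+1}\Bigr)^2=6D-9J^2-\tfrac1{N+1},
\]
and the left side is nonnegative.

\emph{Part~3.} We claim that, for a standard Wiener process $B$, a stopping time $\tau\le1$, a measurable function $\theta$, and $\delta>0$,
\begin{equation}
\E\int_0^\tau\Bigl(\frac{\delta^2}{3}-(B_r-\theta(r))^2\Bigr)dr\le\frac{\delta^4}{6}.
\label{eq:oneinterval}
\end{equation}
Given the history at a report time, any estimator follows a deterministic curve until the next report. Applying~\eqref{eq:oneinterval} conditionally on each of the $N+1$ intervals gives $\delta^2/3-D\le(N+1)\delta^4/6$. The choice $\delta^2=1/(N+1)$ then proves Part~3.

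To prove the claim, let
\begin{equation}
g(y):=\tfrac16\bigl((\delta^2-y^2)^+\bigr)^2,
\label{eq:bump}
\end{equation}
which satisfies $\frac12g''(y)\le y^2-\delta^2/3$. Fix $\varepsilon>0$, let $G$ denote convolution with the centered Gaussian density of variance $\varepsilon$, and put $\psi(y):=\varepsilon(\delta^2/3-y^2-\varepsilon/2)$. It\^o's formula gives $\psi+Gg\le g$. For $\zeta\in(0,1)$, let $r_i:=(i+\zeta)\varepsilon$, $i\ge0$. Set $g_i:=0$ if $r_i\ge1$, and otherwise
\[
g_i:=\bigl(\psi(\cdot-\theta(r_i))+Gg_{i+1}\bigr)^+ .
\]
These functions are continuous with compact support, and backward induction gives
\begin{equation}
\E\sum_i\psi\bigl(B_{r_i}-\theta(r_i)\bigr)\mathbf 1_{\{\tau>r_i\}}\le\E g_0(B_{r_0}).
\label{eq:discrete}
\end{equation}

Let $A^\#$ be the centered interval with the same measure as a set $A$, and let $f^\#$ be the symmetric decreasing rearrangement of a function $f\ge0$. We show by backward induction that $\int_Ag_i\le\int_{A^\#}g$ for every $A$ of finite measure. Since $g\ge0$, we may assume $A\subseteq\{g_i>0\}$. Riesz's inequality~\cite[Thm.~3.7]{LiebLoss} states that $\iint f_1(y)f_2(y-z)f_3(z)\,dy\,dz$ does not decrease when the nonnegative functions $f_j$, vanishing at infinity, are replaced by $f_j^\#$. It gives
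\[
\int_AGg_{i+1}\le\int(G\mathbf 1_{A^\#})\,g_{i+1}^\#\le\int(G\mathbf 1_{A^\#})\,g=\int_{A^\#}Gg .
\]
The second inequality uses the induction hypothesis and the fact that $G\mathbf 1_{A^\#}$ is a mixture of indicators of centered intervals. Since $\psi$ is symmetric and decreasing in $|y|$, we also have $\int_A\psi(\cdot-\theta(r_i))\le\int_{A^\#}\psi$. Adding these bounds and using $\psi+Gg\le g$ completes the induction. Shrinking $A$ to a point yields $g_0\le g(0)=\delta^4/6$. Averaging~\eqref{eq:discrete} over $\zeta$ and letting $\varepsilon\to0$ proves~\eqref{eq:oneinterval}.
\end{proof}

Part~1 is the Wiener counterpart of the single-sender result in~\cite{GBsingle}. A lone sender with many reports makes the estimate follow the running maximum, which is exactly as inaccurate as the prior mean. Our main result shows what an opponent changes.

\begin{theorem}
\label{thm:benefit}
For the Wiener source, as $\min\{m,n\}\to\infty$, uniformly in $m/n$, the equilibrium MSE satisfies
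\begin{align}
d_{m,n}&=\frac{1+o(1)}{6}\Bigl(\frac1m+\frac1n-\frac3{m+n}\Bigr)
\label{eq:main}\\
&=(1+o(1))\Bigl(\frac1{6(N+1)}+\frac32v_{m,n}^2\Bigr).
\label{eq:onfrontier}
\end{align}
If in addition $m/n\to\Lambda\in(0,\infty)$, then
\begin{equation}
\frac{d_{m,n}}{D^{\mathrm{opt}}(m+n)}\longrightarrow\Lambda+\frac1\Lambda-1 .
\label{eq:ratio}
\end{equation}
This limit equals~$1$ if and only if $\Lambda=1$.
\end{theorem}

\begin{proof}
Let $a,b,H,P_1,P_2,c$ be the quantities of Lemma~\ref{lem:short} for the interval $(-a_{m,n},b_{m,n})$, and define
\[
(\cP\phi)(m,n):=P_1\phi(m-1,n)+P_2\phi(m,n-1).
\]
The strong Markov property and Brownian scaling give
\begin{equation}
d=c+\cP d,\qquad 0\le d\le\tfrac12 .
\label{eq:drec}
\end{equation}
By Theorem~\ref{thm:thresholds}, \eqref{eq:s6}, and $\bar d\ge h^2/24$,
\begin{equation}
c=(1+o(1))\,ab\,\bar d .
\label{eq:cost}
\end{equation}

\emph{Step~1: test functions.} Call a positive $C^1$ function $\phi$ on $(0,\infty)^2$ \emph{regular of order} $k>0$ if it is symmetric, homogeneous of degree $-k$, and a constant multiple of $n^{-k}$ on $\{m\ge Kn\}$ for some $K\ge1$. Such a function is bounded above and below by positive multiples of $\min\{m,n\}^{-k}$. We claim that
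\begin{equation}
\cP\phi-\phi=(k-2+o(1))\,ab\,\phi .
\label{eq:test}
\end{equation}
Assume $m\ge n$, and write
\begin{align*}
\cP\phi-\phi={}&(P_1+P_2-1)\phi+P_1[\phi(m-1,n)-\phi]\\
&+P_2[\phi(m,n-1)-\phi].
\end{align*}
Since $P_1+P_2=u_4(0)$, the first term is $-(2+o(1))ab\,\phi$ by~\eqref{eq:s3}. Since $\bar b\ge h/2$, Theorem~\ref{thm:thresholds} and~\eqref{eq:identities} give $bH=(1+o(1))/n$. Thus $P_2=(1+o(1))\,n\,ab$ by~\eqref{eq:s5}.

If $m\le2Kn$, then $\bar a$ is also of order $h$, and likewise $P_1=(1+o(1))\,m\,ab$. Euler's identity $m\partial_m\phi+n\partial_n\phi=-k\phi$, together with continuity and homogeneity of the gradient, shows that the last two terms sum to $(k+o(1))ab\,\phi$. If $m>2Kn$, the first bracket is zero and the second is $(k+o(1))\phi/n$, which gives the same sum. This proves~\eqref{eq:test}.

\emph{Step~2: comparison.} Fix $\varepsilon\in(0,1/4)$. Since $6n\bar d\to1$ as $m/n\to\infty$, a smooth cutoff in $m/n$ joins $\bar d$ to $1/(6\min\{m,n\})$ and produces a regular $\phi$ of order~$1$ with $|\phi/\bar d-1|\le\varepsilon$. The function $\chi:=\phi^{3/2}$ is regular of order $3/2$. By~\eqref{eq:cost} and~\eqref{eq:test}, there is $n_0\ge1$ such that, whenever $\min\{m,n\}>n_0$,
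\begin{gather*}
|c+\cP\phi-\phi|\le2\varepsilon\,ab\,\phi,\\
\cP\phi\le\phi-\tfrac12ab\,\phi,\qquad \cP\chi\le\chi .
\end{gather*}
On $\{\min\{m,n\}=n_0\}$, the function $|d-\phi|$ is bounded and $\chi$ is bounded away from zero. Hence, for some $C$,
\begin{equation}
|d-\phi|\le4\varepsilon\phi+C\chi
\label{eq:barrier}
\end{equation}
holds on that set. It extends to $\min\{m,n\}>n_0$ by induction on $m+n$, because~\eqref{eq:drec} gives
\begin{align*}
|d-\phi|&\le\cP|d-\phi|+2\varepsilon\,ab\,\phi\\
&\le4\varepsilon\cP\phi+C\cP\chi+2\varepsilon\,ab\,\phi\le4\varepsilon\phi+C\chi .
\end{align*}
Since $\chi=o(\phi)$ and $\varepsilon$ is arbitrary, \eqref{eq:main} follows.

\emph{Step~3: the benchmarks.} Equations~\eqref{eq:vbar} and~\eqref{eq:dbar} give $\bar d=1/(6N)+\frac32\bar v^2$, and~\eqref{eq:value} gives $v_{m,n}^2=\bar v^2+o(h^2)$. This proves~\eqref{eq:onfrontier}. Applying~\eqref{eq:main} to the division $(\lceil N/2\rceil,\lfloor N/2\rfloor)$ and using Part~3 of Lemma~\ref{lem:benchmarks}, we obtain $6ND^{\mathrm{opt}}(N)\to1$. Finally, $6N\bar d=m/n+n/m-1$, which proves~\eqref{eq:ratio}.
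\end{proof}

Each sender corrects only the errors that hurt it, and a limited budget makes it save its reports for the largest of these. Together the senders run a two-sided threshold sampler, which is symmetric when their budgets agree. In that case, a receiver that kept the equilibrium policies fixed and switched from ZOH to the conditional mean would remove only a vanishing fraction of its error. For unequal budgets, \eqref{eq:onfrontier} says that the equilibrium asymptotically attains the bound~\eqref{eq:frontier}. To leading order, all of the excess error is then the unavoidable cost of the bias won by the stronger sender.

The exact analysis relies on Brownian scaling. For other sources, we have the following weaker statement.

\begin{theorem}
\label{thm:drift}
Let the source satisfy~\eqref{eq:general}, let the receiver be committed to ZOH, and let $m,n\ge1$. Under $(\beta_1^\circ,\beta_2^\circ)$, no sender can gain more than $O(h^{3/2})$ by deviating, and
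\[
J=\bar v+O(h^{3/2}),\qquad D=\bar d\,\bigl(1+O(\sqrt h)\bigr).
\]
Every pair of policies has $D\ge1/(6N)-O(N^{-3/2})$. Thus, as $m=n\to\infty$, the pair $(\beta_1^\circ,\beta_2^\circ)$ asymptotically minimizes the MSE under ZOH estimation.
\end{theorem}

\begin{proof}
The statements about $(\beta_1^\circ,\beta_2^\circ)$ follow from Lemma~\ref{lem:fixed} and $\bar d\ge h^2/24$. For the lower bound, apply~\eqref{eq:ito} with $\rho=1$ to the function~\eqref{eq:bump}, for which $0\le g\le\delta^4/6$ and $g'=O(\delta^3)$. This gives $D\ge\delta^2/3-(N+1)\delta^4/6-O(\delta^3)$, and we take $\delta^2=1/N$.
\end{proof}

Theorem~\ref{thm:drift} covers the Ornstein--Uhlenbeck process and every diffusion with a Lipschitz drift and unit noise started at zero. The policies do not depend on the drift, and the tolerance $h^{3/2}$ is small compared with the typical size $h$ of the error.

\section{Numerical Results}
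\label{sec:numerical}

We illustrate the results by evaluating the formulas above; no simulation is involved. For the smallest budgets, the recursion reduces to scalar equations. The threshold $a_{1,0}$ solves $I_1(a)=aI_2(a)$, which gives $a_{1,0}\approx0.639$ and $v_{1,0}\approx0.213$. Then~\eqref{eq:symmetric} with $S=2v_{1,0}$ gives $a_{1,1}=b_{1,1}\approx0.81$, compared with the large-budget expression $\bar a=\bar b\approx0.71$.

\begin{table}[t]
\centering
\caption{Large-budget limits for the budget ratio $\Lambda=m/n$.}
\label{tab:limits}
\begin{tabular}{ccccc}
\toprule
$\Lambda$ & $\sqrt N a_{m,n}$ & $\sqrt N b_{m,n}$ & $\sqrt N v_{m,n}$ & $d_{m,n}/D^{\mathrm{opt}}$\\
\midrule
1 & 1.000 & 1.000 & 0 & 1.00\\
2 & 0.707 & 1.414 & 0.236 & 1.50\\
3 & 0.577 & 1.732 & 0.385 & 2.33\\
4 & 0.500 & 2.000 & 0.500 & 3.25\\
9 & 0.333 & 3.000 & 0.889 & 8.11\\
\bottomrule
\end{tabular}
\end{table}

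Table~\ref{tab:limits} varies the division of a large total budget. A receiver that distrusts the senders could instead poll the source periodically, which gives an MSE of $1/(2(N+1))$, asymptotically three times the optimum. By~\eqref{eq:ratio}, leaving the timing to the opposing senders is strictly better in the limit exactly when $2-\sqrt3<\Lambda<2+\sqrt3\approx3.73$.

Next we fix a large $n$ and vary $m$. The leading term $\bar d$ is smallest at $m=(1+\sqrt3)n/2\approx1.37n$, where it is about $0.464/(6n)$. Beyond this point, additional reports for sender~1 harm the receiver. The harm is limited, because $\bar d$ increases only to $1/(6n)$. However strong sender~1 becomes, the receiver asymptotically does at least as well as it would with one cooperative sensor holding the smaller budget.

\section{Conclusion}

For a Wiener source, a ZOH receiver, and two senders with opposite linear preferences, we determined the unique saddle-point outcome over all causal reporting policies and found its MSE for large budgets. Dividing the reports equally between the opponents asymptotically achieves the cooperative optimum, whereas giving them all to one sender asymptotically achieves nothing. Between these cases, the loss is an explicit function of the budget ratio. For sources with drift, we proved the same formula only at an approximate saddle point. The behavior of exact equilibria for such sources remains open, as do the cases of vector sources and of more than two senders.

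\end{document}
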